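\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lam}{\mathcal{L}}

\title{A Classification of Singleton and Matroid Congestion Games with Priorities:
Delay Functions, Pure Nash Equilibria, and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a priority-based congestion game, every resource ranks the players, possibly with ties. The delay of a user is a nondecreasing function $d(x,y)$ of the number $x$ of users ranked above her and the number $y$ of users of her own rank. Takazawa (2024) proved that singleton games with non-player-specific delays satisfying $d(x,y)\le d(x+y-1,1)$ are potential games, and left the efficient computation of a pure Nash equilibrium open. In this paper, we consider all sets of delay functions closed under nonnegative scaling and addition of nonnegative constants, and determine exactly which of them guarantee pure Nash equilibria in singleton and matroid games. For non-player-specific delays there are two maximal sets, one of which strictly contains Takazawa's, and we give a polynomial-time algorithm for each. For player-specific delays, we disprove the existence theorem stated by Takazawa and replace it by a necessary and sufficient condition. The condition has two cases. One admits a polynomial-time algorithm, while the other includes sets of affine delays for which finding an equilibrium of a singleton game is PPAD-complete. For every closed set that does not guarantee an equilibrium, deciding existence in singleton games is NP-complete.
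\end{abstract}

\section{Introduction}

Congestion games \cite{Ros73} and two-sided markets \cite{GS62} describe two ways in which players compete for resources. In the former, a resource becomes worse as more players use it. In the latter, a resource treats some players better than others. Congestion games are especially well behaved when each strategy is a single resource (\emph{singleton games}) or, more generally, when the strategies of each player are the bases of a matroid (\emph{matroid games}). In these games a pure Nash equilibrium exists and can be found in polynomial time, even if the nondecreasing delay functions are player-specific \cite{ARV08,ARV09,Mil96}.

Ackermann, Goldberg, Mirrokni, R\"oglin, and V\"ocking \cite{AGMRV08} combined the two kinds of competition by letting each resource serve only its most prioritized users. Bil\`o and Vinci \cite{BV23} studied finite affine delays under a priority order shared by all resources. Takazawa \cite{Tak24} then introduced \emph{priority-based congestion games}, which contain both models. Here each resource has its own priorities, and a user has delay $d(x,y)$ if $x$ users have a better priority and $y$ users, including herself, have the same priority. Besides monotonicity, Takazawa assumed
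\begin{equation}\label{EQT}
d(x,y)\le d(x+y-1,1)\qquad\text{for all $x\ge 0$ and $y\ge 1$}.
\end{equation}
The central theorem of \cite{Tak24} says that singleton games satisfying \eqref{EQT} are potential games. That paper extends the existence of equilibria to matroid games and to generalized correlated two-sided markets, and also states it for player-specific delays. It gives no polynomial bound when the resources have different priorities, and proposes the design of an efficient algorithm as future work.

We solve this algorithmic problem for non-player-specific matroid games and for the matroid markets of \cite{Tak24}, and we find the exact conditions that should replace \eqref{EQT}. The results, summarized in Table~\ref{TABours}, concern sets of delay functions closed under $d\mapsto\alpha d+\beta$ for $\alpha,\beta\ge0$.

For non-player-specific delays, equilibria are guaranteed if and only if all functions in the set are \emph{hierarchical} or all are \emph{substitutable}. The first condition is strictly weaker than \eqref{EQT}, and it is exactly the condition under which all singleton games have a potential. Under either condition an equilibrium of a matroid game can be computed in polynomial time.

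For player-specific delays, we show by a four-player example that Theorems~4.5 and~6.4 of \cite{Tak24} are false. We then characterize the sets that do guarantee equilibria. In this setting, guaranteed existence is compatible with hardness of computation: if the delays are nondecreasing affine functions of $x+y$ or of $y$, then every singleton game has a pure Nash equilibrium, but finding one is PPAD-complete.

\begin{table}[t]
\centering
\caption{Results for a closed set $\D$ of delay functions. The conditions are defined in Section~\ref{SECclass}. Existence and algorithms are for matroid games; completeness is for singleton games. ``PNE'' abbreviates ``pure Nash equilibrium.''}
\label{TABours}
\small
\begin{tabular}{lll}
\toprule
\textbf{Delays}&\textbf{Condition on $\D$}&\textbf{Result}\\\midrule
Non-player-specific&Every member hierarchical&PNE in polynomial time\\
(Theorem~\ref{THMnps})&Every member substitutable&PNE in polynomial time\\
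&Neither&Existence is NP-complete\\\midrule
Player-specific&Comonotone and substitutable&PNE in polynomial time\\
(Theorems~\ref{THMps}, \ref{THMaffine})&No member has a jump&PNE exists; PPAD-complete for some $\D$\\
&Neither&Existence is NP-complete\\\bottomrule
\end{tabular}
\end{table}

Several of our ideas have predecessors. The potential function is that of \cite{AGMRV08,Tak24}. For priorities without ties and linear delays, Ravindran Vijayalakshmi, Schr\"oder, and Tamir \cite{RST19} obtain equilibria of unweighted matroid games by assigning players greedily. With ties, a newcomer delays players who are already assigned, so we instead apply the polymatroid greedy method \cite{Edm70} to the numbers of users and leave their identities open. Our second algorithm is an ascending process in the spirit of Gale and Shapley \cite{GS62} and Kelso and Crawford \cite{KC82}. Rounding a fractional solution given by a topological argument has been used for stable matchings, for example by Nguyen and Vohra \cite{NV18}. The approach of characterizing the sets of cost functions that guarantee equilibria follows Harks and Klimm \cite{HK12}, who treated weighted congestion games. For recent work on pairwise stable matchings under congestion and rank externalities, see \cite{Lex26}.

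Section~\ref{SECpre} gives the model and the earlier results, and Section~\ref{SECclass} states the classification. Sections~\ref{SEChier} and~\ref{SECps} contain the existence theorems and the algorithms. Section~\ref{SEChard} proves that the conditions are necessary. Statements marked with $(\star)$ are proved in the appendix.

\section{Preliminaries}\label{SECpre}

We write $\ZZ_+$ and $\RR_+$ for the nonnegative integers and reals, and $\ZZ_{++}$ for the positive integers. Throughout, a \emph{delay function} is a function $d\colon\ZZ_+\times\ZZ_{++}\to\RR_+$ that is nondecreasing in each variable. We do not assume \eqref{EQT}.

\subsection{Priority-Based Congestion Games}

A game has a set $N$ of $n$ players and a set $E$ of $m$ resources. Player $i$ has a nonempty strategy space $\mathcal S_i\subseteq 2^E$. Resource $e$ has a priority function $p_e\colon N\to\ZZ_{++}$, where smaller values are better, and a delay function $d_{i,e}$ for each player $i$. The game is \emph{non-player-specific} if $d_{i,e}$ does not depend on $i$. We say \emph{player-specific} when this restriction is not imposed.

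A \emph{class} is a pair $c=(e,q)$ for which $N_c=\{i\in N: p_e(i)=q\}$ is nonempty. Let $C$ be the set of classes, so that $|C|\le nm$. Put $c(i,e)=(e,p_e(i))$, and write $(e,q)\prec(e,q')$ if $q<q'$. Classes of different resources are incomparable. For $z\in\RR^C$, let $z_{\prec c}=\sum_{c'\prec c}z_{c'}$. The unit vector of $c$ is denoted by $\chi_c$.

The \emph{count vector} $z(S)$ of a tuple $S=(S_i)_{i\in N}$ of subsets of $E$ is given by $z_c(S)=|\{i\in N_c: e\in S_i\}|$ for $c=(e,q)$. For a strategy profile $S$, with $z=z(S)$ and $c=c(i,e)$, define
\[
w_{i,e}(S)=\begin{cases}d_{i,e}(z_{\prec c},z_c)&\text{if }e\in S_i,\\ d_{i,e}(z_{\prec c},z_c+1)&\text{if }e\notin S_i.\end{cases}
\]
The cost of $i$ is $\sum_{e\in S_i}w_{i,e}(S)$. If she alone switches to $S_i'$, her cost becomes $\sum_{e\in S_i'}w_{i,e}(S)$. A switch that strictly reduces her cost is a \emph{better response}, and a profile admitting none is a \emph{pure Nash equilibrium}. As in \cite[Theorem~4.4]{Tak24}, we use the term \emph{potential game} in the ordinal sense: some map from the profiles to a totally ordered set strictly decreases under every better response.

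We will twice certify an equilibrium by prices.

\begin{lemma}\label{LEMprice}
Let $S$ be a strategy profile and $\pi\in\RR^{N\times E}$. Suppose that, for every $i$, the strategy $S_i$ minimizes $\sum_{e\in S_i}\pi_{i,e}$ over $\mathcal S_i$, and that
\[
w_{i,e}(S)\le\pi_{i,e}\quad(e\in S_i),\qquad w_{i,e}(S)\ge\pi_{i,e}\quad(e\notin S_i).
\]
Then $S$ is a pure Nash equilibrium.
\end{lemma}
\begin{proof}
A switch to $S_i'$ changes the cost of $i$ by at least $\sum_{e\in S_i'\setminus S_i}\pi_{i,e}-\sum_{e\in S_i\setminus S_i'}\pi_{i,e}\ge0$.
\end{proof}

We assume that every resource belongs to some strategy. Let $T_e$ be the set of pairs $(x,y)\in\ZZ_+\times\ZZ_{++}$ such that $x+y$ is at most the number of players who can use $e$. Only the values of $d_{i,e}$ on $T_e$ affect the game, and they are part of the input. Our algorithms add and compare these values, and access matroids through independence oracles. The equilibria of a singleton game depend only on the relative order of these values. In statements about NP and PPAD, the values are encoded by this order.

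\subsection{Previous Results}

A \emph{generalized correlated two-sided market with ties} \cite[Section~5]{Tak24} is a player-specific game of the following form. Each pair $(i,e)$ has a number $\rho_{i,e}\ge0$, resource $e$ ranks the players in increasing order of $\rho_{i,e}$, and $d_{i,e}(x,y)=d_e(\rho_{i,e},x,y)$. Here $d_e$ is nondecreasing in all three variables and satisfies \eqref{EQT} in the last two.

\begin{theorem}[{\cite[Theorems 4.4, 5.3, 6.3, 6.5]{Tak24}}]\label{THMtak}
Consider a non-player-specific game satisfying \eqref{EQT}, or a generalized correlated two-sided market with ties. If it is a singleton game, then it is a potential game. If it is a matroid game, then it has a pure Nash equilibrium.
\end{theorem}

A polynomial-time algorithm is known for the limiting model in which a user of better priority causes an infinite delay.

\begin{theorem}[\cite{AGMRV08}]\label{THMack}
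In a player-specific matroid game with $d_{i,e}(x,y)=+\infty$ for all $x\ge1$, a pure Nash equilibrium exists and can be computed in polynomial time.
\end{theorem}

Both theorems will follow from our results.

\subsection{Matroids}

We use the following standard facts.

\begin{lemma}[see \cite{ARV09,Sch03}]\label{LEMmatroid}
Let $S$ be a base of a matroid with weighted elements.
\begin{enumerate}
\item[(a)] If no exchange of one element reduces the weight of $S$, then $S$ has minimum weight.
\item[(b)] Suppose that $S$ has minimum weight and the weight of an element $e$ is then increased. Either $S$ still has minimum weight, or $e\in S$ and some base $(S\setminus\{e\})\cup\{e'\}$ has minimum weight.
\end{enumerate}
\end{lemma}

A set family is \emph{laminar} if any two members are disjoint or nested. For a vector $\xi$, let $\xi(F)$ be the sum of its entries indexed by $F$.

\begin{lemma}[{\cite{Edm70}; see \cite[Chapter~41]{Sch03}}]\label{LEMint}
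Let $B$ be the base polytope of a matroid, $\Lam$ a laminar family on its ground set, and $l_F,u_F$ integers for $F\in\Lam$. Every vertex of $\{\xi\in B: l_F\le\xi(F)\le u_F\ (F\in\Lam)\}$ is integral.
\end{lemma}

Indeed, the tight rank constraints at a vertex can be uncrossed into a chain, and the incidence matrix of the union of two laminar families is totally unimodular.

\section{Our Classification}\label{SECclass}

For a delay function $d$, we call a pair
\[
(u,v)\text{ a \emph{step} if }d(u+1,v)>d(u,v),\qquad (x,y)\text{ a \emph{jump} if }d(x+1,y)>d(x,y+1).
\]
At a step, one more user of better priority increases the delay. At a jump, she increases it by more than a tied user would. Every jump is a step. Our conditions are the following.
\begin{itemize}
\item A function $d$ is \emph{hierarchical} if $d(x,y)\le d(u,v)$ whenever $(u,v)$ is a step of $d$ and $x+y\le u+1$.
\item A set $\F$ of delay functions is \emph{substitutable} if $x+y>u$ whenever $(x,y)$ is a jump of a member of $\F$ and $(u,v)$ is a step of a member of $\F$. A function $d$ is substitutable if $\{d\}$ is.
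\item A set $\F$ is \emph{comonotone} if there are no $d,d'\in\F$ and $a,b\in\ZZ_+\times\ZZ_{++}$ with $d(a)<d(b)$ and $d'(a)>d'(b)$.
\end{itemize}

A function satisfying \eqref{EQT} is hierarchical, since $d(x,y)\le d(x+y-1,1)\le d(u,v)$ whenever $x+y\le u+1$. The converse fails. For $\mu\ge1$ and $k\in\ZZ_{++}$, the function $y+\mu\min\{x,k\}$ is hierarchical, but violates \eqref{EQT} at $(k,2)$.

A nonempty set $\D$ of delay functions is \emph{closed} if $\alpha d+\beta\in\D$ for all $d\in\D$ and $\alpha,\beta\in\RR_+$. In particular, it contains all nonnegative constants. A game is \emph{over $\D$} if all its delay functions belong to $\D$; its priorities are arbitrary.

\begin{theorem}\label{THMnps}
Let $\D$ be closed, and consider non-player-specific games over $\D$.
\begin{enumerate}
\item[(i)] All singleton games are potential games if and only if every member of $\D$ is hierarchical.
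\item[(ii)] If every member of $\D$ is hierarchical, or every member is substitutable, then every matroid game has a pure Nash equilibrium, which can be computed in polynomial time.
\item[(iii)] If neither hypothesis in (ii) holds, then some singleton game has no pure Nash equilibrium, and deciding whether a singleton game has one is NP-complete.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{THMps}
Let $\D$ be closed, and consider player-specific games over $\D$.
\begin{enumerate}
\item[(i)] If $\D$ is comonotone and substitutable, then every matroid game has a pure Nash equilibrium, which can be computed in polynomial time.
\item[(ii)] If no member of $\D$ has a jump, then every matroid game has a pure Nash equilibrium.
\item[(iii)] If the hypotheses of (i) and (ii) both fail, then some singleton game has no pure Nash equilibrium, and deciding whether a singleton game has one is NP-complete.
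\end{enumerate}
\end{theorem}

For the following sets of affine delays we also settle the complexity in Theorem~\ref{THMps}(ii). Given a nonempty set $M$ of nonnegative rationals, let
\[
\D_M=\{\alpha(\mu x+y)+\beta:\mu\in M,\ \alpha,\beta\in\RR_+\}.
\]
The delay functions of Bil\`o and Vinci \cite{BV23} belong to $\D_{\{2\}}$.

\begin{theorem}\label{THMaffine}
For non-player-specific games over $\D_M$, case (ii) of Theorem~\ref{THMnps} holds if $M\subseteq[0,1]$ or $M\subseteq\{0\}\cup[1,\infty)$, and case (iii) holds otherwise. For player-specific singleton games over $\D_M$, the following holds.
\begin{enumerate}
\item[(i)] If $M\subseteq[0,1]$ and $|M|=1$, a pure Nash equilibrium can be computed in polynomial time.
\item[(ii)] If $M\subseteq[0,1]$ and $|M|\ge2$, a pure Nash equilibrium exists and finding one is PPAD-complete.
\item[(iii)] If $M\not\subseteq[0,1]$, deciding whether a pure Nash equilibrium exists is NP-complete.
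\end{enumerate}
\end{theorem}

\section{Hierarchical Games}\label{SEChier}

We treat games and markets together. A game is \emph{hierarchical} if the players in each class $c$ have a common delay function $d_c$ on the resource of $c$, and
\begin{equation}\label{EQH}
d_c(x,y)\le d_{c'}(u,v)\quad\text{whenever $c\prec c'$, $(u,v)$ is a step of $d_{c'}$, and $x+y\le u+1$}.
\end{equation}
This includes non-player-specific games with hierarchical delay functions. It also includes generalized correlated two-sided markets with ties, because
\[
d_e(\rho,x,y)\le d_e(\rho,x+y-1,1)\le d_e(\rho',u,v)\qquad(\rho<\rho',\ x+y\le u+1).
\]

\subsection{Potential Function}

Let $z\in\ZZ_+^C$. A \emph{slot} of $z$ is a pair $(c,v)$ with $c=(e,q)\in C$ and $1\le v\le z_c$. Its \emph{label} is $(d_c(z_{\prec c},v),q)$. Labels are compared lexicographically. The \emph{key} of $c$ is the label that its next slot would receive:
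\[
k_c(z)=\bigl(d_c(z_{\prec c},z_c+1),\,q\bigr).
\]
Labels and keys are nondecreasing in $z$.

\begin{lemma}\label{LEMlabel}
In a hierarchical game, replacing $z$ by $z+\chi_c$ creates one slot, with label $k_c(z)$, and does not change any label that is at most $k_c(z)$.
\end{lemma}
\begin{proof}
The first assertion holds by definition. Let $c=(e,q)$, and suppose that the label of a slot $(c',v)$ changes. Then $c'=(e,q')$ with $q'>q$, and $(z_{\prec c'},v)$ is a step of $d_{c'}$. Since $z_{\prec c}+z_c+1\le z_{\prec c'}+1$, condition \eqref{EQH} gives $d_c(z_{\prec c},z_c+1)\le d_{c'}(z_{\prec c'},v)$. As $q<q'$, the old label of the slot is greater than $k_c(z)$.
\end{proof}

\begin{theorem}\label{THMpot}
In a hierarchical matroid game, let $\Phi(S)$ be the sequence of the labels of $z(S)$ in nondecreasing order. Every better response that exchanges one resource decreases $\Phi$ lexicographically. In particular, a hierarchical singleton game is a potential game.
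\end{theorem}
\begin{proof}
Suppose that $i$ improves by exchanging $e$ for $e'$, turning $S$ into $S'$. Put $c=c(i,e)$, $c'=c(i,e')$, and $z=z(S)-\chi_c$. Then $z(S')=z+\chi_{c'}$, and $k:=k_{c'}(z)<k_c(z)$. By Lemma~\ref{LEMlabel} and the monotonicity of labels, $z(S)$ and $z$ have the same multiset of labels that are at most $k$. For $z(S')$, this multiset has one additional copy of $k$. The sequences $\Phi(S)$ and $\Phi(S')$ have equal length, so $\Phi(S')$ is smaller.
\end{proof}

\subsection{Greedy Algorithm}

\begin{theorem}\label{THMgreedy}
A pure Nash equilibrium of a hierarchical matroid game can be computed in polynomial time, using at most $2nm$ augmentation steps of matroid intersection on a ground set of size $nm$. For a hierarchical singleton game, $O(n^2m)$ time suffices.
\end{theorem}
\begin{proof}
Call $z\in\ZZ_+^C$ \emph{realizable} if $z=z(I)$ for a tuple $I=(I_i)_{i\in N}$ in which each $I_i$ is independent in the matroid of $i$. A nonnegative integer vector below a realizable vector is realizable. Call $c$ \emph{available at $z$} if $z+\chi_c$ is realizable. The algorithm is as follows.
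\begin{quote}
Start with $z=0$. While some class is available at $z$, choose an available class $c$ with minimum key $k_c(z)$ and replace $z$ by $z+\chi_c$. Output any tuple $S$ realizing the final vector $z^*$.
\end{quote}
Each $S_i$ is a base, since otherwise some class would still be available.

Let $(S_i\setminus\{e\})\cup\{e'\}$ be a base, where $e\in S_i$ and $e'\notin S_i$. Put $c=c(i,e)$ and $c'=c(i,e')$. Let $z$ be the vector just before the last iteration choosing $c$. That iteration creates the slot $(c,z^*_c)$ with label $k=k_c(z)$. Every class chosen later was already available at $z$, so its key when chosen is at least $k$. By Lemma~\ref{LEMlabel}, the slot keeps its label to the end. Thus $w_{i,e}(S)$ is the first component of $k$.

The exchange shows that $z^*-\chi_c+\chi_{c'}$ is realizable. Since $z\le z^*-\chi_c$, the class $c'$ was available at $z$. Hence
\[
k\le k_{c'}(z)\le k_{c'}(z^*),
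\]
and the first components give $w_{i,e}(S)\le w_{i,e'}(S)$. By Lemma~\ref{LEMmatroid}(a), $S$ is a pure Nash equilibrium.

To implement the algorithm, maintain a tuple realizing $z$, viewed as a subset $I$ of $N\times E$. Consider the direct sum of the players' matroids, and the partition matroid whose blocks correspond to the classes and whose capacities are $z+\chi_c$. The set $I$ is independent in both, and $c$ is available exactly when they have a common independent set of size $|I|+1$. One augmentation step of matroid intersection \cite[Chapter~41]{Sch03} decides this and finds such a set. Test the classes in order of their keys, and permanently discard every class that fails. There are at most $nm$ successes and at most $nm$ failures.

In a singleton game there are $n$ iterations. Join each player $i$ to $c(i,e)$ for every resource $e$ that she can use. The available classes are those reachable from an unassigned player by an alternating path in this bipartite graph. One search finds them all in $O(nm)$ time.
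\end{proof}

Thus an equilibrium can be computed in polynomial time in every case covered by Theorem~\ref{THMtak}.

\section{Player-Specific Games}\label{SECps}

\subsection{A Game without Equilibria}

Theorems~4.5 and~6.4 of \cite{Tak24} assert that player-specific singleton and matroid games satisfying \eqref{EQT} have pure Nash equilibria. The following example refutes both.

\begin{proposition}\label{PROPcounter}
There is a player-specific singleton game with four players, three resources, and affine delay functions satisfying \eqref{EQT} that has no pure Nash equilibrium.
\end{proposition}
\begin{proof}
Let $\ell(x,y)=x+(y+1)/2$, which satisfies \eqref{EQT}. Players $1$ and $4$ choose between $e$ and $f$, and players $2$ and $3$ choose between $e$ and $g$. Resource $e$ has $p_e(1)<p_e(2)=p_e(3)<p_e(4)$ and delay $4\ell$ for everyone. Resource $f$ has $p_f(4)<p_f(1)$, with $d_{4,f}=10\ell$ and $d_{1,f}=3\ell$. Resource $g$ has constant delay $7$.

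Suppose that player $1$ uses $e$ in an equilibrium. Players $2$ and $3$ would pay at least $8$ on $e$, so both use $g$. Player $4$ then uses $e$, as $8<10$. But now player $1$ can reduce her cost from $4$ to $3$ by moving to $f$.

Suppose instead that player $1$ uses $f$. Players $2$ and $3$ would pay at most $6$ on $e$, so both use $e$. Player $4$ then uses $f$, as $10<12$. Now player $1$ can reduce her cost from $6$ to $4$ by moving to $e$.
\end{proof}

In this example, one arrival drives away two tied users and thereby makes the resource more attractive to a player of worse priority. This is what breaks the invariant in Case~B2 of the proof of \cite[Theorem~4.5]{Tak24}. Substitutability excludes this effect.

\subsection{Ascending Algorithm}

\begin{theorem}\label{THMauction}
Consider a player-specific matroid game in which $\{d_{i,e}:i\in N\}$ is comonotone and substitutable for every resource $e$. A pure Nash equilibrium exists and can be computed in polynomial time, with $O(n^3m)$ exchanges of single resources.
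\end{theorem}
\begin{proof}
Let $L_e=\sum_{i\in N}d_{i,e}$. If $d_{i,e}(a)>d_{i,e}(b)$ for some $i$, comonotonicity gives $L_e(a)>L_e(b)$. Hence $d_{i,e}=f_{i,e}\circ L_e$ for a nondecreasing function $f_{i,e}$ on the range of $L_e$.

Let $\kappa_e$ be the least nonnegative integer such that no $d_{i,e}$ has a step $(u,v)$ with $u\ge\kappa_e$, or $\infty$ if there is no such integer. This definition and substitutability give, respectively,
\begin{align}
L_e(x,y)&=L_e(\min\{x,\kappa_e\},y),\label{EQcap}\\
L_e(x+1,y)&\le L_e(x,y+1)\qquad\text{if }x+y<\kappa_e.\label{EQshift}
\end{align}

The algorithm maintains a \emph{bid} $b_{i,e}\in V_e:=L_e(T_e)$ for every pair $(i,e)$, initially $L_e(0,1)$. It also maintains a profile $S$ in which each $S_i$ is a minimum-weight base for the prices $\pi_{i,e}=f_{i,e}(b_{i,e})$. With $z=z(S)$, call a class $c=(e,q)$ \emph{overloaded} if
\[
z_c>0\quad\text{and}\quad\min_{i\in N_c}b_{i,e}<L_e(z_{\prec c},z_c).
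\]
Call $c$ \emph{clear} if no class $c'\prec c$ is overloaded. While an overloaded class exists, perform the following iteration.
\begin{quote}
Choose a clear overloaded class $c=(e,q)$ and a player $i\in N_c$ with minimum $b_{i,e}$, whether or not she uses $e$. Raise $b_{i,e}$ to the next value in $V_e$. If necessary, restore the minimality of $S_i$ by exchanging $e$ for another resource, as in Lemma~\ref{LEMmatroid}(b).
\end{quote}
There are at most $n\sum_e(|V_e|-1)=O(n^3m)$ iterations. Let \emph{time $t$} refer to the situation just before iteration $t$, with termination as the last time, and let $z^t$ be the count vector then. We record two facts.
\begin{enumerate}
\item[(F1)] The count $z_c$ decreases only in an iteration choosing $c$, and then by one.
\item[(F2)] Just after an iteration $t$ choosing $c=(e,q)$, every $i\in N_c$ has $b_{i,e}\le L_e(z^t_{\prec c},z^t_c)$.
\end{enumerate}
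For (F2), note that the bids in a class always lie within two consecutive values of $V_e$. The bid just raised is therefore a largest one, and it obeys the bound because $c$ was overloaded.

The main point is the following monotonicity: if $c=(e,q)$ is clear at times $t\le t'$, then
\begin{equation}\label{EQmono}
\min\{z^t_{\prec c},\kappa_e\}\le\min\{z^{t'}_{\prec c},\kappa_e\}.
\end{equation}
We prove it by induction along $\prec$. It is trivial for the first class of $e$. Otherwise let $c'$ be the immediate predecessor of $c$, and let $(x,y)$ and $(x',y')$ be the values of $(z_{\prec c'},z_{c'})$ at times $t$ and $t'$. Suppose that \eqref{EQmono} fails, so that
\[
x'+y'<\min\{x+y,\kappa_e\}.
\]
The class $c'$ is clear at both times and $x'<\kappa_e$. Induction gives $x\le x'$, and hence $y'<y$.

By (F1), some iteration $s$ with $t\le s<t'$ chooses $c'$. Take the last one, and let $(x'',y'')=(z^s_{\prec c'},z^s_{c'})$. Then $y''\le y'+1$ by (F1). Also $x''\le x'$ by induction, since $c'$ is clear at time $s$. The class $c'$ has users and is not overloaded at time $t$, but is overloaded at time $s$. As bids never decrease,
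\[
L_e(x,y)<L_e(x'',y'')\le L_e(x',y'+1).
\]
On the other hand, $x'+y'<\kappa_e$ allows us to apply \eqref{EQshift} $x'-x$ times, which yields
\[
L_e(x',y'+1)\le L_e(x,\,x'-x+y'+1)\le L_e(x,y).
\]
This contradiction proves \eqref{EQmono}.

Finally, let $S$ and $z$ be the profile and count vector at termination, and let $c=c(i,e)$. If $e\in S_i$, then $L_e(z_{\prec c},z_c)\le b_{i,e}$ because $c$ is not overloaded. If $e\notin S_i$, we claim that $b_{i,e}\le L_e(z_{\prec c},z_c+1)$. This is immediate if $c$ was never chosen. Otherwise let $s$ be the last iteration choosing $c$. The class $c$ is clear at time $s$ and at termination, so (F1), (F2), \eqref{EQcap}, and \eqref{EQmono} give
\[
b_{i,e}\le L_e(z^s_{\prec c},z^s_c)\le L_e(z_{\prec c},z_c+1).
\]
Applying $f_{i,e}$ to these bounds on $b_{i,e}$ verifies the hypotheses of Lemma~\ref{LEMprice}.
\end{proof}

\begin{remark}
To recover Theorem~\ref{THMack}, make $d_{i,e}(0,y)$ constant for $y\ge n$ and replace $+\infty$ by a number exceeding every finite cost. The resulting functions are comonotone. They are also substitutable, since every step has first coordinate $0$. Here $|V_e|\le n+1$, so the algorithm makes at most $n^2m$ exchanges after the initial choice of bases.
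\end{remark}

\subsection{Delay Functions without Jumps}

If there are no jumps, comonotonicity is unnecessary for existence.

\begin{theorem}\label{THMfix}
A player-specific matroid game in which no delay function has a jump has a pure Nash equilibrium.
\end{theorem}
\begin{proof}
First note that a delay function $d$ without jumps satisfies
\begin{equation}\label{EQdom}
d(a,b)\le d(a',b')\qquad\text{if }b\le b'\text{ and }a+b\le a'+b'.
\end{equation}
For $a\le a'$ this is monotonicity. For $a>a'$, the absence of jumps gives $d(a,b)\le d(a',b+a-a')\le d(a',b')$.

Let $B\subseteq\RR^{N\times E}$ be the product of the players' base polytopes, which is the base polytope of the direct sum of their matroids. For $c=(e,q)$, put
\[
F_c=\{(i,e):p_e(i)=q\},\qquad G_c=\{(i,e):p_e(i)\le q\}.
\]
These sets form a laminar family $\Lam$ with at most $2nm$ members. Let $\varepsilon=1/(2nm)$ and $\psi(t)=\min\{1,\max\{0,t/\varepsilon\}\}$. For $\xi\in B$ and $c=c(i,e)$, define the continuous price
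\begin{equation}\label{EQprice}
\pi_{i,e}(\xi)=\max_{(a,b)\in T_e}\ d_{i,e}(a,b)\cdot\min\bigl\{\psi(\xi(F_c)-b+1),\ \psi(\xi(G_c)-a-b+1)\bigr\}.
\end{equation}
By Brouwer's theorem, the map sending $\xi$ to the Euclidean projection of $\xi-\pi(\xi)$ onto $B$ has a fixed point $\xi^*$. Put $\pi^*=\pi(\xi^*)$. The optimality condition for the projection says that $\xi^*$ minimizes $\langle\pi^*,\xi\rangle$ over $B$. Consequently,
\[
Q=\bigl\{\xi\in B:\ \langle\pi^*,\xi\rangle=\langle\pi^*,\xi^*\rangle,\quad \lfloor\xi^*(F)\rfloor\le\xi(F)\le\lceil\xi^*(F)\rceil\ \ (F\in\Lam)\bigr\}
\]
is a nonempty face of a polytope of the form in Lemma~\ref{LEMint}. Its vertices are thus integral.

Let $\Lam_0$ consist of the sets $F\in\Lam$ for which the fractional part of $\xi^*(F)$ is less than $\varepsilon$. Choose a vertex $\bar\xi$ of $Q$ minimizing
\[
\sum_{F\in\Lam_0}\bigl(\xi(F)-\lfloor\xi^*(F)\rfloor\bigr).
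\]
This sum is less than $1$ at $\xi^*$. At $\bar\xi$ its terms are nonnegative integers, so they all vanish. It follows that
\begin{equation}\label{EQround}
\xi^*(F)-1<\bar\xi(F)\le\xi^*(F)+1-\varepsilon\qquad(F\in\Lam).
\end{equation}
The vector $\bar\xi$ is the incidence vector of a profile $S$. Since $B$ is a product, every $S_i$ has minimum price under $\pi^*$.

Fix $(i,e)$, let $c=c(i,e)$, and let $(x,y)=(z_{\prec c}(S),z_c(S))$. Thus $\bar\xi(F_c)=y$ and $\bar\xi(G_c)=x+y$. Suppose that $e\in S_i$. For $(a,b)=(x,y)$ and $\xi=\xi^*$, both values of $\psi$ in \eqref{EQprice} equal $1$ by the upper bound in \eqref{EQround}. Hence $\pi^*_{i,e}\ge d_{i,e}(x,y)$.

Suppose that $e\notin S_i$. Every positive term in \eqref{EQprice} at $\xi^*$ has
\[
b<\xi^*(F_c)+1<y+2,\qquad a+b<\xi^*(G_c)+1<x+y+2.
\]
Thus $b\le y+1$ and $a+b\le x+y+1$, and \eqref{EQdom} gives $\pi^*_{i,e}\le d_{i,e}(x,y+1)$. Lemma~\ref{LEMprice} now shows that $S$ is a pure Nash equilibrium.
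\end{proof}

\begin{proposition}[$\star$]\label{PROPmember}
Finding a pure Nash equilibrium of a player-specific singleton game whose delay functions have no jumps is in PPAD.
\end{proposition}

\section{Necessity of the Conditions and Hardness}\label{SEChard}

All games in this section are singleton games. For each resource we describe only the players who can use it.

\subsection{Gadgets}

A \emph{signal player} $i$ has one \emph{output} resource and zero or more \emph{input} resources. Her delay on the output will be a constant, called her \emph{level}. Her \emph{value} is $1$ if she uses her output, and $0$ otherwise. An input $g$ is \emph{open} for her if $w_{i,g}(S)$ is below her level, and \emph{blocked} if it is above her level.

A gadget is built around one resource $g$. Its \emph{senders} are the signal players with output $g$, and its \emph{receivers} are those with input $g$. It may also have \emph{fixed players}, who can use only $g$, and \emph{helpers}, who choose between $g$ and a private resource of constant delay. We list the classes of $g$ from best to worst, separated by bars, and ignore empty ones. The symbols $s$, $r$, $h$, and $[k]$ stand for a sender, a receiver, a helper, and $k$ fixed players. In each gadget, $\tau$ denotes the level of the receivers.

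\paragraph{Wire.}
Let $(u,v)$ be a step of $d$, and let $x+y\le u+1$. Use delay $d$ and the classes
\[
[x]\ \mid\ s,[y-1]\ \mid\ [u-x-y+1]\ \mid\ r,[v-1].
\]
The sender has level $d(x,y)$. The receiver faces $d(u,v)$ or $d(u+1,v)$ according as the sender has value $0$ or $1$. Choose $\tau$ strictly between these numbers. Then $g$ is open if the sender has value $0$, and blocked if she has value $1$.

\paragraph{Splitter.}
Let $(x,y)$ be a jump of $d$. Use delay $d$ and the classes
\[
s\ \mid\ [x]\ \mid\ r_1,r_2,[y-1],
\]
with $d(x,y+1)<\tau<d(x+1,y)$. The sender has level $d(0,1)$. If her value is $0$, each receiver faces at most $d(x,y+1)$, so $g$ is open for both. If her value is $1$, each faces at least $d(x+1,y)$, so $g$ is blocked for both.

\paragraph{First inverter.}
Let $(x,y)$ be a jump of $d$ and $(u,v)$ a step of $d'$, with $x+y\le u$. Use the classes
\[
s\ \mid\ [x]\ \mid\ h_1,h_2,[y-1]\ \mid\ [u-x-y]\ \mid\ r,[v-1].
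\]
The receiver has delay $d'$ and the others have delay $d$. The sender has level $d(0,1)$. Choose the helpers' private delay strictly between $d(x,y+1)$ and $d(x+1,y)$, and let $d'(u,v)<\tau<d'(u+1,v)$.

If the sender has value $0$, both helpers strictly prefer $g$. Once they use it, $u+1$ users precede the receiver, so $g$ is blocked. If the sender has value $1$, both helpers strictly prefer their private resources. Then $u$ users precede the receiver, so $g$ is open.

\paragraph{Second inverter.}
Suppose that $d(x,y)<d(x',y')$ and $d'(x,y)>d'(x',y')$. By monotonicity, the two pairs are incomparable. After interchanging both the pairs and the functions if necessary, $x<x'$ and $y>y'$. Use the classes
\[
s_1,\dots,s_{x'-x},[x]\ \mid\ r,h_1,\dots,h_{y-y'},[y'-1].
\]
The helpers have delay $d$, the receiver has delay $d'$, and the others have constant delay. Choose the helpers' private delay strictly between $d(x,y)$ and $d(x',y')$, and let $d'(x',y')<\tau<d'(x,y)$.

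If all senders have value $0$, each helper faces at most $d(x,y)$ and prefers $g$. The receiver then faces $d'(x,y)$, so $g$ is blocked. If all senders have value $1$, each helper faces at least $d(x',y')$ and prefers her private resource. The receiver then faces $d'(x',y')$, so $g$ is open.

\subsection{Non-Player-Specific Delay Functions}

A \emph{kernel} of a digraph is a vertex set $X$ such that a vertex belongs to $X$ if and only if none of its out-neighbors does. A directed triangle has no kernel. Deciding whether a digraph has a kernel is NP-complete, as shown by Chv\'atal (see \cite{GJ79}).

\begin{proof}[Proof of Theorem~\ref{THMnps}]
Part (ii) follows from Theorems~\ref{THMgreedy} and~\ref{THMauction}, since a set consisting of one function is comonotone. Sufficiency in (i) follows from Theorem~\ref{THMpot}.

For the remaining assertions we must match the levels of different gadgets. Suppose that the sender of a gadget has level $\sigma\ne\tau$. Apply the map
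\[
t\longmapsto K+\frac{t-\min\{\sigma,\tau\}}{|\sigma-\tau|}
\]
to all its delays and levels. We use finitely many types of gadgets, so one sufficiently large $K$ keeps all delay functions in $\D$. The levels become $K$ and $K+1$. Call the gadget \emph{ascending} if $\sigma<\tau$, and \emph{descending} otherwise.

Suppose that $d\in\D$ is not hierarchical. It has a step $(u,v)$ and a pair $(x,y)$ with $x+y\le u+1$ and $d(x,y)>d(u,v)$. Taking $\tau$ close to $d(u,v)$ gives a descending wire. The same step with the pair $(0,1)$ gives an ascending wire. Connect four signal players in a cycle by alternately ascending and descending wires. A player whose value differs from her predecessor's improves by adopting that value. Hence
\[
(1,1,0,0)\to(1,1,1,0)\to(0,1,1,0)
\]
is a sequence of better responses. It rotates the profile by one position, so four repetitions form a cycle. This proves necessity in (i).

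In (iii), $\D$ contains a function that is not hierarchical and a function that is not substitutable. The former gives a descending wire. The latter gives a splitter and a first inverter with $d'=d$, and both are ascending. A wire followed by a splitter turns a signal player of level $K+1$ into two signal players of level $K+1$, who have her value in every equilibrium. By repeating this, we obtain any desired number of such \emph{copies}.

Given a digraph, introduce for each vertex $j$ a signal player $a_j$ of level $K$ and a signal player $b_j$ of level $K+1$. Make them the sender and the receiver of an inverter. For each arc $(i,j)$, take a separate copy of $b_j$ and make her the sender of a wire with receiver $a_i$. Any signal player still lacking an output receives a private one, with constant delay equal to her level. The game has polynomial size, and each resource can be used by a bounded number of players.

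In an equilibrium, $b_j$ and her copies have the value opposite to that of $a_j$. Player $a_i$ has value $1$ exactly when all her inputs are blocked, that is, when $a_j$ has value $0$ for every out-neighbor $j$ of $i$. The vertices $j$ for which $a_j$ has value $1$ therefore form a kernel.

Conversely, a kernel prescribes values for all signal players in this way. Put each helper on her preferred resource, and each signal player of value $0$ on a cheapest input. This is well defined: only the players $a_i$ can have several inputs, and their delays on these wires depend only on the senders' values. Every player of value $1$ now has all inputs blocked, and every player of value $0$ uses an open cheapest input. The profile is thus an equilibrium.

The directed triangle gives a game without equilibria, and the construction proves NP-hardness. Membership in NP holds because a given profile can be checked in polynomial time.
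\end{proof}

\subsection{Player-Specific Delay Functions}

\begin{proof}[Proof of Theorem~\ref{THMps}]
Parts (i) and (ii) follow from Theorems~\ref{THMauction} and~\ref{THMfix}.

In (iii), some member of $\D$ has a jump, which gives a splitter. A jump is also a step, so together with the pair $(0,1)$ it gives a wire. Moreover, $\D$ is not substitutable or not comonotone, and so one of the two inverters is available. In each gadget, give the senders the constant delay $K$ and add $K-\tau$ to the receivers' delay functions. For large $K$, all functions remain in $\D$ and all levels equal $K$.

Now use the construction from the proof of Theorem~\ref{THMnps}(iii). If the inverter has several senders, use copies of $a_j$ as its senders. They have the same value in every equilibrium, and also in the profile built from a kernel. Both directions of the correspondence with kernels therefore remain valid.
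\end{proof}

\subsection{Affine Delay Functions}

\begin{proposition}[$\star$]\label{PROPppad}
For any fixed rationals $0\le\mu'<\mu\le1$, finding a pure Nash equilibrium of a player-specific singleton game over $\D_{\{\mu',\mu\}}$ is PPAD-hard, even if every player has two strategies.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{THMaffine}]
Consider $d(x,y)=\mu x+y$. It has no steps if $\mu=0$, and it satisfies \eqref{EQT} if $\mu\ge1$. If $0<\mu<1$, then $(1,1)$ is a step and $d(0,2)>d(1,1)$. Thus $d$ is hierarchical exactly when $\mu=0$ or $\mu\ge1$.

If $\mu\le1$, then $d$ has no jumps. If $\mu>1$, the jump $(0,1)$ and the step $(1,1)$ show that $d$ is not substitutable. Finally, $\D_{\{\mu\}}$ is comonotone. The theorem now follows from Theorems~\ref{THMnps} and~\ref{THMps} and Propositions~\ref{PROPmember} and~\ref{PROPppad}.
\end{proof}

\section{Conclusion}

We have characterized the closed sets of delay functions that guarantee pure Nash equilibria in priority-based singleton and matroid games, both with and without player-specific delays. For non-player-specific delays, every such set admits a polynomial-time algorithm. For player-specific delays, some such sets give PPAD-complete problems.

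Two questions remain open. First, for closed sets that have no jumps and are not comonotone, we have proved PPAD-hardness only through the affine sets $\D_M$; the other sets of this kind are not classified by search complexity. Second, our algorithms do not follow better responses. We do not know whether, in a hierarchical singleton game, a polynomial number of suitably chosen better responses reaches an equilibrium from every profile.

\begin{thebibliography}{99}

\bibitem{AGMRV08}
H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking.
A unified approach to congestion games and two-sided markets.
\emph{Internet Math.}, 5(4):439--457, 2008.

\bibitem{ARV08}
H.~Ackermann, H.~R\"oglin, and B.~V\"ocking.
On the impact of combinatorial structure on congestion games.
\emph{J. ACM}, 55(6):25:1--25:22, 2008.

\bibitem{ARV09}
H.~Ackermann, H.~R\"oglin, and B.~V\"ocking.
Pure Nash equilibria in player-specific and weighted congestion games.
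\emph{Theor. Comput. Sci.}, 410(17):1552--1563, 2009.

\bibitem{BV23}
V.~Bil\`o and C.~Vinci.
Congestion games with priority-based scheduling.
\emph{Theor. Comput. Sci.}, 974:114094, 2023.

\bibitem{DFHM22}
A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos.
Pure-Circuit: Strong inapproximability for PPAD.
In \emph{FOCS 2022}. arXiv:2209.15149.

\bibitem{Edm70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{EY10}
K.~Etessami and M.~Yannakakis.
On the complexity of Nash equilibria and other fixed points.
\emph{SIAM J. Comput.}, 39(6):2531--2597, 2010.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{Am. Math. Mon.}, 69:9--15, 1962.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

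\bibitem{HK12}
T.~Harks and M.~Klimm.
On the existence of pure Nash equilibria in weighted congestion games.
\emph{Math. Oper. Res.}, 37(3):419--436, 2012.

\bibitem{KC82}
A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica}, 50(6):1483--1504, 1982.

\bibitem{Mil96}
I.~Milchtaich.
Congestion games with player-specific payoff functions.
\emph{Games Econ. Behav.}, 13:111--124, 1996.

\bibitem{NV18}
T.~Nguyen and R.~Vohra.
Near-feasible stable matchings with couples.
\emph{Am. Econ. Rev.}, 108(11):3154--3169, 2018.

\bibitem{RST19}
V.~Ravindran Vijayalakshmi, M.~Schr\"oder, and T.~Tamir.
Congestion games with resource-dependent priority lists.
arXiv:1909.10199, 2019. Also titled \emph{Scheduling games with machine-dependent priority lists}.

\bibitem{Ros73}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
\emph{Int. J. Game Theory}, 2:65--67, 1973.

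\bibitem{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Lex26}
\emph{Stability in matching with negative externalities via leximin}.
arXiv:2612.37235, 2026.

\bibitem{Tak24}
K.~Takazawa.
A unified model of congestion games with priorities: Two-sided markets with ties, finite and non-affine delay functions, and pure Nash equilibria.
arXiv:2407.12300, July 2024.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof from Section~\ref{SECps}}

We use the theorem of Etessami and Yannakakis \cite{EY10} that the following problem is in PPAD: find an exact fixed point of a self-map of a rational polytope, where the map is given by a circuit with rational constants and gates for $+$, $-$, $\max$, $\min$, and multiplication by rational constants.

\begin{proof}[Proof of Proposition~\ref{PROPmember}]
Replace the delay values by their ranks, and keep only the pairs $(i,e)$ for which $i$ can use $e$. For these pairs, the proof of Theorem~\ref{THMfix} uses only nonnegativity and inequalities between values on $T_e$, so it still applies.

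The polytope $B$ is now a product of simplices. The prices \eqref{EQprice} are computed by a circuit of the above kind and of polynomial size. The projection of a vector $v$ onto a standard simplex has entries $\max\{v_e-t,0\}$, where $t=\max_{k\ge1}(s_k-1)/k$ and $s_k$ is the sum of the $k$ largest entries of $v$. Using a sorting network, it too is computed by such a circuit. Hence finding $\xi^*$ is in PPAD. Given $\xi^*$, the vertex $\bar\xi$ is found in polynomial time by linear programming.
\end{proof}

\subsection{Proof from Section~\ref{SEChard}}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If at least one input is $1$, the output is $0$.
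\item A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete \cite[Theorem~2.1]{DFHM22}.

\begin{proof}[Proof of Proposition~\ref{PROPppad}]
Fix positive integers $\Delta,\delta$ with $\mu'\Delta+1<\delta<\mu\Delta-1$. Every player has one input and one output, and her delay on the output is a constant $K$. We say that she is \emph{in} if she uses her input, and \emph{out} otherwise.

A \emph{$(\theta,h)$-comparator} is a class of $h+\delta$ \emph{steep} players and $h$ \emph{flat} players on their common input. Their delays there are $K+y-t(x)$ and $K+y-t'(x)$, respectively, where
\[
t(x)=h+\delta+\tfrac12-\mu(x-\theta),\qquad t'(x)=h+\tfrac12-\mu'(x-\theta-\Delta).
\]
For sufficiently large $K$, these delays belong to $\D_{\{\mu',\mu\}}$.

Consider an equilibrium in which $x$ users precede the comparator and $y$ of its players are in. If a steep player is in, then $y\le t(x)$, and if one is out, then $y+1\ge t(x)$. The same holds for flat players with $t'$. The function $t-t'$ is decreasing, is greater than $1$ at $\theta$, and is less than $-1$ at $\theta+\Delta$. We claim the following.
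\begin{enumerate}
\item[(a)] If $x\le\theta$, all steep players are in. If $x=\theta$, all flat players are also out.
\item[(b)] If $x\ge\theta+\Delta$, all steep players are out. If $x=\theta+\Delta$, all flat players are also in.
\end{enumerate}
For (a), suppose that a steep player is out. Then $y\ge t(x)-1>t'(x)$, so no flat player is in. Hence $y+1\le h+\delta<t(x)$, a contradiction. If $x=\theta$, we now have $y\ge h+\delta>t'(x)$, so all flat players are out.

For (b), suppose that a steep player is in. Then $y+1\le t(x)+1<t'(x)$, so no flat player is out. Hence $y\ge h+1>t(x)$, a contradiction. If $x=\theta+\Delta$ and a flat player were out, we would now have $y+1\le h<t'(x)$, which is impossible.

We turn to the reduction. To \emph{route} a player to a resource $g$ means to make $g$ her output. The players routed to $g$ form its best class, and $s_g$ denotes how many of them use $g$. The comparators of $g$ come after this class. Each player is routed at most once, and any remaining player gets a private output. Put $Z=2\Delta+\delta$, the size of a comparator with $h=\Delta$.

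For each node $u$, create a resource $g_u$ with a $(0,h)$-comparator, where $h$ is $Z+2\Delta$ times the number of gates. The gate with output $u$ will route exactly $\Delta$ players to $g_u$. Given an equilibrium, assign to $u$ the value $0$ if $s_{g_u}=0$, the value $1$ if $s_{g_u}=\Delta$, and $\bot$ otherwise. By (a) and (b), the steep players of $g_u$ are all in if $u$ has value $0$, and all out if it has value $1$.

\emph{NOR gates.}
Create resources $g$ and $g'$, each with a $(0,\Delta)$-comparator. Route $\Delta$ steep players from each of $g_u$ and $g_v$ to $g$. Route $\Delta$ steep players of $g$ to $g'$, and the $\Delta$ flat players of $g'$ to $g_w$. If both inputs are $0$, then $s_g=0$, $s_{g'}=0$, and $s_{g_w}=\Delta$. If some input is $1$, then $s_g\ge\Delta$, $s_{g'}=\Delta$, and $s_{g_w}=0$.

\emph{PURIFY gates.}
Create a resource $g$ with a $(0,\Delta)$-comparator followed by a $(Z+\Delta,\Delta)$-comparator. Route $Z+2\Delta$ steep players of $g_u$ to $g$. Route $\Delta$ steep players of the first comparator to $g_v$, and $\Delta$ steep players of the second to $g_w$. The first comparator is preceded by $s_g$ users, and the second by between $s_g$ and $s_g+Z$ users.

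If $u$ has value $0$, then $s_g=0$ and both outputs are $0$ by (a). If $u$ has value $1$, then $s_g=Z+2\Delta$ and both outputs are $1$ by (b). In every case, either $s_g\ge\Delta$ and $v$ has value $1$, or $s_g+Z<Z+\Delta$ and $w$ has value $0$.

The game has polynomial size, and each of its equilibria yields a solution of the \textsc{Pure-Circuit} instance.
\end{proof}

\end{document}
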